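# A Kakeya-Type Obstruction to Bootstrapping the Error of Randomized Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathrm{Err}_t$ be the prediction error of a plurality vote of $t$ i.i.d. randomized classifiers, trained on fixed data. Lopes (2019) showed that $\mathrm{Err}_t$ is asymptotically normal and can be bootstrapped under two assumptions: the vote probabilities of a test point have smooth densities, and the ensemble follows a "first-order model". We study what remains without the second assumption. For every ensemble whose vote probabilities have a bounded density, with any fixed number of classes, we prove that adding $d\le t$ classifiers changes the error by $O(\sqrt d\,t^{-1}\log^{1-1/q}(et/d))$ in $L^q$, for each $1\le q<\infty$. We then construct one binary example that attains this bound for all $q$, all $d$, and all large $t$. It is a purely random forest of stumps, paired with a specially designed test distribution that satisfies the smoothness assumption. In this example, every limit law of $\sqrt t(\mathrm{Err}_t-\mathrm{err}_\infty)$ is purely atomic, with atoms dense in the real line, and the bootstrap is inconsistent. Moreover, the probability that $d$ extra trees change any test prediction is $O(1/\log(et/d))$. This is the smallest order possible for a binary ensemble whose vote probability has a continuous density that is positive at $1/2$.

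## 1. Introduction

A random forest gives a different classifier each time it is run, even when the training data do not change. To choose the number of trees $t$, a user needs to know how much its error $\mathrm{Err}_t$ fluctuates around the error $\mathrm{err}_\infty$ of an infinite forest.

Lopes (2019) proposed to measure these fluctuations by resampling the trees, and proved that this works under two conditions. The first concerns the vector $\vartheta(x)$ of probabilities with which a tree assigns each label to $x$, and requires it to have a smooth density at a random test point. The second is a *first-order model*, in which a tree labels every point by comparing $\vartheta(x)$ with one shared uniform variable.

The second condition was introduced only for analysis, and the conclusion of that paper suggests extending the theorem to other models of forests. There are reasons to hope that the first condition is enough. For two classes, it already gives a bias and a variance of order at most $1/t$ (Cannings and Samworth, 2017; Lopes, 2020). In regression, the bootstrap needs no model for the ensemble (Lopes, Wu and Lee, 2020). We show that in classification, the first condition makes $\mathrm{Err}_t$ as stable as a sample mean up to a logarithmic factor, and that this factor leaves room for the theorem to fail.

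### 1.1. Contributions and related work

**A counterexample.** Theorem 3.1 concerns a forest of one-split trees, trained on four points in the plane. The function $\vartheta$ is affine, and the densities of $\vartheta(X)$ may be taken infinitely differentiable. The error fluctuates at the usual scale $t^{-1/2}$. Nevertheless, its limit laws are purely atomic, the bootstrap fails, and the curve $t\mapsto\mathrm{Err}_t$ is flat on most windows of length $o(t)$.

**A matching bound for all ensembles.** Theorem 3.2 limits how far this behavior can go. It bounds every moment of $\mathrm{Err}_{t+d}-\mathrm{Err}_t$, assuming only that $\vartheta(X)$ has a bounded density. For two classes, the theorems match up to constants. For instance, the worst-case root mean square effect of one classifier has exact order $\sqrt{\log t}/t$, whereas the known variance bounds give only $O(t^{-1/2})$.

**The connection with Kakeya sets.** The following picture is informal. Regard the noise in the votes as a Gaussian vector. Each test point defines a hyperplane on which its vote is tied, and the distance of this hyperplane from the origin is the point's standardized margin. A density assumption controls these distances, but says nothing about the directions.

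In the binary first-order model, the hyperplanes are asymptotically parallel, and they sweep out the space evenly. We tilt them so that their union is a null set, much as a Kakeya set fits segments of all directions into zero area. Off this null set, the error is locally constant. Our logarithm is the analogue of the one in the planar Kakeya problem (Córdoba, 1977; Keich, 1999).

**Related work.** The closest statistical results are those cited above. Hernández-Lobato et al. (2013) study the expected disagreement between finite and infinite ensembles, and Liu (2026) studies the shape of the expected voting curve. Such expectations depend only on the votes at one test point at a time, so they cannot distinguish our example from its first-order model. Stopping rules that compare two ensemble sizes appear in Latinne et al. (2001) and Porvatov et al. (2026). It is well known that the bootstrap can fail for non-differentiable functionals (Dümbgen, 1993). To our knowledge, neither the sharp size of the increments of $\mathrm{Err}_t$ nor the possibility of a non-degenerate, purely atomic limit has been established before.

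Several ideas in the proofs come from elsewhere. Taylor and Watson (1985) found that the graph of Brownian motion avoids a critical Cantor-type set. Antunović et al. (2011, Theorem 1.3) proved this by a first-passage argument with a logarithmic rate, and our Lemma B.1 adapts that argument. Babichenko et al. (2014) used a similar argument to build optimal Kakeya sets. Our construction must also work at all scales of the margin at once.

For the upper bound, the case $q=2$ follows the pattern of Córdoba's argument. The higher moments use a rounding step, inspired by the fact that a low-dimensional subspace contains few sign vectors (Odlyzko, 1988).

### 1.2. Background and setup

**Randomized ensembles.** There are $k\ge2$ classes, labeled $0,\dots,k-1$. The training set $\mathcal D$ is fixed, and all probabilities are conditional on it. The classifiers are $Q_i(x)=g(x,\mathcal D,\xi_i)$, where $g$ is measurable and the $\xi_i$ are i.i.d. Put $\vartheta_l(x)=\mathbb P(Q_1(x)=l)$, so that $\vartheta=(\vartheta_1,\dots,\vartheta_{k-1})$ takes values in the simplex $\Delta\subset\mathbb R^{k-1}$.

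**Plurality vote and error rate.** Let $V_t(x)$ be the plurality vote of $Q_1(x),\dots,Q_t(x)$, and let $V_\infty(x)$ be the label maximizing $\vartheta_l(x)$. As in Lopes (2019), a tie is recorded as an extra symbol and counts as an error. Let $\nu$ be the law of a test point $(X,Y)$, with class proportions $\pi_l$. We also write $\nu$ for the law of $X$. Define
$$\mathrm{Err}_t=\nu\{V_t(x)\ne y\},\qquad \mathrm{err}_\infty=\nu\{V_\infty(x)\ne y\},\qquad N_t=\sqrt t(\mathrm{Err}_t-\mathrm{err}_\infty).$$

**Algorithmic variance and the bootstrap.** Write $\sigma_t^2=\operatorname{var}(\mathrm{Err}_t)$. Drawing $t$ classifiers with replacement from $Q_1,\dots,Q_t$ gives a vote $V_t^*$ with error $\mathrm{Err}_t^*$. A star on $\mathbb P$, $\mathbb E$, $\operatorname{var}$, or the law $\mathcal L$ indicates conditioning on the original ensemble. Put
$$N_t^*=\sqrt t(\mathrm{Err}_t^*-\mathrm{Err}_t),\qquad \hat\sigma_t^2=\operatorname{var}^*(\mathrm{Err}_t^*).$$

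**Assumption 1** (Lopes, 2019). For each $l$, the law of $\vartheta(X)$ given $Y=l$ has a Lebesgue density $f_l$ that is continuous on $\Delta$, and is $C^1$ with bounded gradient in the interior of $\Delta$.

Under this assumption and the first-order model, Theorem 3.1 of Lopes (2019) states that $\mathcal L(N_t)$ converges to a centered normal law, and that $\mathcal L^*(N_t^*)$ converges to the same law in probability. When $k=2$, the first-order model is $Q_i(x)=1\{U_i\le\vartheta(x)\}$, with $U_i$ uniform on $[0,1]$.

**Problem formulation.** For integers $1\le d\le t$, define
$$\mathrm{Dis}_{t,d}=\nu\{x:V_{t+d}(x)\ne V_t(x)\},\qquad L=\log(et/d).$$
Note that $|\mathrm{Err}_{t+d}-\mathrm{Err}_t|\le\mathrm{Dis}_{t,d}$. The corresponding increment of a bounded sample mean is $O(\sqrt d/t)$ in every $L^q$ norm $\|\cdot\|_q$ with $q<\infty$. We ask how close $\mathrm{Err}_t$ must come to this benchmark, and what its limit laws can be.

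**Outline.** Section 2 gives the construction, and Section 3 states the main results. Section 4 discusses their consequences for measuring convergence, and Section 5 concludes. The proofs are in the appendices.

## 2. Construction

### 2.1. The forest

Let $\mathcal D$ consist of the four corners of $[0,1]^2$, each labeled by its second coordinate. To grow a tree, choose one of the two coordinates with equal probability, and cut it at a uniform point. Label each leaf by the majority of its training points, breaking ties with independent fair coins. This is a one-split version of the purely random forest studied by Biau, Devroye and Lugosi (2008).

A cut on the second coordinate predicts 1 above the cut and 0 below it. A cut on the first coordinate gives two independent fair labels. Hence
$$\vartheta(x)=\tfrac14+\tfrac12x_2,\qquad m(x):=2\vartheta(x)-1=x_2-\tfrac12 .$$

### 2.2. The test distribution

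The first coordinate of a test point will record alternate binary digits of its margin $m$. For $z\ne0$, write $|z|=2^jy$ with $j\in\mathbb Z$ and $y\in[8,16)$. Let $\epsilon_s\in\{0,1\}$ be the parity of $\lfloor4^sy\rfloor$, and put
$$\alpha(z)=\sum_{s\ge1}\epsilon_s16^{-s}\in[0,\tfrac1{15}].$$
Thus $\alpha(z)=\alpha(2z)=\alpha(-z)$. Fix $\gamma\in(0,1]$, and define
$$\mathcal K=\Big\{x\in[0,1]^2:\ m(x)\ne0,\ \ |x_1-2\alpha(m(x))|\le|m(x)|^\gamma\Big\}.$$

**Definition 1.** A test distribution $\nu$ is *admissible* if $X\in\mathcal K$ almost surely, Assumption 1 holds, and
$$w:=\tfrac12\big(\pi_0f_0(\tfrac12)-\pi_1f_1(\tfrac12)\big)\ne0.$$

**Remark.** To obtain an admissible distribution, give $X_2$ smooth class-wise densities with compact support in $(0,1)$, chosen so that $w\ne0$. Then put $X_1=2\alpha(m)+\frac12|m|^\gamma U$, where $m=X_2-\frac12$ and $U$ is an independent uniform variable on $[0,1]$. The resulting $X$ has a planar density bounded by a multiple of $|m|^{-\gamma}$. By taking $\gamma$ small, this density can be placed in $L^p$ for any prescribed $p<\infty$.

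## 3. Main results

### 3.1. Failure of normality and of the bootstrap

The first-order model with the same $\vartheta$ and $\nu$ satisfies the hypotheses of Lopes's theorem. It also has the same expected error as our forest for every $t$. The next result shows how different the forest itself is. We write $d_{\rm BL}$ for the bounded Lipschitz metric.

**Theorem 3.1.** *Consider the forest of Section 2.1 with an admissible test distribution. There are positive constants $c,C,t_0$, depending only on $\nu$ and $\gamma$, such that the following statements hold.*

*(a) (Limit laws.) We have $c\le\sqrt t\,\sigma_t\le C$ for $t\ge t_0$. The laws $\mathcal L(N_t)$ are tight, and every subsequential limit is purely atomic, with atoms dense in $\mathbb R$.*

*(b) (Bootstrap.) For every sequence $\kappa_t\to0$,*
$$\mathbb P\Big(d_{\rm BL}\big(\mathcal L^*(N_t^*),\mathcal L(N_t)\big)\le\kappa_t\Big)\to0.\tag{3.1}$$
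*Also, for every fixed $\kappa>0$, the three conditions*
$$\mathbb P^*(V_t^*=V_t\text{ on all of }\mathcal K)\ge1-\kappa,\qquad \hat\sigma_t\le\kappa\sigma_t,\qquad |\mathrm{Err}_t-\mathrm{err}_\infty|\ge\sigma_t/\kappa\tag{3.2}$$
*hold simultaneously with probability bounded away from zero as $t\to\infty$.*

*(c) (Plateaus.) For all $1\le d\le t$,*
$$\mathbb P\big(V_t=V_{t+1}=\dots=V_{t+d}\text{ on all of }\mathcal K\big)\ge1-C/L.$$

*(d) (Increments.) For each $q\in[1,\infty)$ there is $c_q=c_q(\nu,\gamma)>0$ such that, for all $t\ge t_0$ and $1\le d\le t$,*
$$\|\mathrm{Err}_{t+d}-\mathrm{Err}_t\|_q\ge c_q\frac{\sqrt d}{t}L^{1-1/q}.$$

**Remarks.** Bootstrap consistency would mean that the probability in (3.1) tends to one for some sequence $\kappa_t\to0$. Here it tends to zero for every such sequence. The atoms in part (a) do not come from test points on the decision boundary, since $\vartheta(X)$ has a density. Parts (c) and (d) describe an error curve that usually stands still, and that compensates with occasional large moves.

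### 3.2. Optimality of the example

**Theorem 3.2.** *Consider any ensemble as in Section 1.2, with $k\ge2$ classes, and suppose $\vartheta(X)$ has a Lebesgue density on $\Delta$ that is bounded by $M$.*

*(a) For each $q\in[1,\infty)$ there is a constant $C(k,q)$ such that, for all $1\le d\le t$,*
$$\|\mathrm{Err}_{t+d}-\mathrm{Err}_t\|_q\le\|\mathrm{Dis}_{t,d}\|_q\le C(k,q)\,M\,\frac{\sqrt d}{t}L^{1-1/q}.$$

*(b) If $k=2$ and the density is continuous and positive at $1/2$, then there is $c>0$, depending only on the density, such that $\mathbb P(\mathrm{Dis}_{t,d}>0)\ge c/L$ for all $1\le d\le t$.*

*(c) The variables $N_t$ are bounded in $L^q$ for every $q<\infty$, and the support of every subsequential limit law is connected.*

**Remarks.** Parts (a) and (b) show that Theorem 3.1(c,d) are optimal up to constants. Part (c) shows that a non-degenerate atomic limit must have atoms that are dense in an interval. In particular, it cannot have finite or lattice support.

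For $q>2$, part (a) depends on the votes being discrete. To see this, let $m$ be uniform on $[-\frac14,\frac14]$, and classify by the sign of a sum of real-valued scores
$$m+\tfrac14|m|\,2^{-\lfloor\log_2|m|\rfloor}e_i+\tfrac14e_i'\in[-1,1],$$
where $e_i,e_i'$ are independent random signs. For large $t=4^j$, the event $\{\sum_{i\le t} e_i=-4\sqrt t,\ \sum_{i\le t} e_i'=0\}$ has probability of order $1/t$. On this event, every $m\in[2^{-j},2^{1-j})$ is tied, and the next score breaks almost all of these ties. Thus $\|\mathrm{Dis}_{t,1}\|_q\ge ct^{-1/2-1/q}$, which exceeds the bound in (a) by a power of $t$.

## 4. Practical considerations

### 4.1. The output of the resampling algorithm

In practice, $\hat\sigma_t$ is approximated with $B$ replicates, and $\nu$ may be replaced by a hold-out sample. Fix $B$, and apply (3.2) with $\kappa\le1/(2B)$. With probability bounded away from zero, all $B$ replicates then agree on $\mathcal K$, while $|\mathrm{Err}_t-\mathrm{err}_\infty|\ge\sigma_t/\kappa$. In that case, the reported standard deviation is exactly zero, no matter how many hold-out points are drawn from $\nu$. Every extrapolation from it is zero as well.

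### 4.2. Computational cost and the jackknife

One way to reduce the cost of a replicate is to alter only a few classifiers. For an ensemble of size $t+d$, the delete-$d$ jackknife (Shao and Wu, 1989) estimates $\sigma^2_{t+d}$ by
$$\hat v_{t,d}=\frac td\binom{t+d}{t}^{-1}\sum_{|A|=t}\big(\mathrm{Err}(A)-\mathrm{Err}_{t+d}\big)^2,$$
where $\mathrm{Err}(A)$ is the error of the sub-ensemble indexed by $A\subset\{1,\dots,t+d\}$.

**Corollary 4.1.** *Under the conditions of Theorem 3.2, we have $\mathbb E\hat v_{t,d}\le C(k)M^2L/t$ for $1\le d\le t$. Under the conditions of Theorem 3.1, we have $\mathbb E\hat v_{t,d}\ge cL\,\sigma_{t+d}^2$ for $t\ge t_0$ and $1\le d\le t$, and yet $\hat v_{t,d}/\sigma_{t+d}^2\to0$ in probability whenever $d=o(t)$.*

So, when $d=o(t)$, the jackknife in our example is too large on average, but too small on nearly every run. This differs from its familiar failure for the sample median, which can be repaired with a suitable choice of $d=o(t)$.

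### 4.3. Stopping at a plateau

A common heuristic is to stop when the error curve looks flat. In our example, a given window of length $o(t)$ starting at $t$ is exactly flat with probability tending to one, although $\sigma_t$ remains of order $t^{-1/2}$. The logarithmic effects disappear when $d$ is proportional to $t$, as in the comparisons used by Porvatov et al. (2026).

## 5. Conclusion

A bounded density for the vote probabilities controls the increments of $\mathrm{Err}_t$ to within a factor $\log^{1-1/q}(et/d)$ of those of a sample mean. This factor cannot be reduced for two classes, even when the densities are smooth. The example that attains it also shows that asymptotic normality and bootstrap consistency do not extend to all purely random forests under Assumption 1 alone.

These are worst-case statements. Our test distribution is concentrated on a thin set near the decision boundary, the training set is not sampled from it, and the constants are large. We make no claim that the bootstrap behaves this way on typical data. Any extension of the consistency theorem must, however, restrict the joint behavior of the votes at different test points.

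---

# Supplementary Material

## Outline of appendices

Appendix A proves Theorem 3.1 and Corollary 4.1. Its core is Proposition A.1, which is proved in Appendix B. Appendix C proves Theorem 3.2 from two lemmas given in Appendix D. Appendices C and D do not depend on the earlier ones, and so Theorem 3.2 is used freely in Appendix A.

**Notation and standard facts.** Positive constants $c,C$ may change between lines, and never depend on $t$ or $d$. We write $\|\cdot\|_\infty$ for the supremum norm, and $\Phi,\phi$ for the standard normal distribution function and density. Besides textbook inequalities, we use the following results.

- *DKW inequality* (Massart, 1990). If $\mathbb F_t$ is the empirical distribution function of $t$ i.i.d. draws from any $F$, then $\mathbb P(\sqrt t\|\mathbb F_t-F\|_\infty\ge z)\le2e^{-2z^2}$.
- *KMT coupling* (Komlós, Major and Tusnády, 1975). For each $t$, the uniform empirical process $\beta_t$ can be coupled with a Brownian bridge $\mathbb B$ so that $\mathbb P(\sqrt t\|\beta_t-\mathbb B\|_\infty>C\log t+z)\le Ce^{-cz}$ for all $z>0$.
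- *Esseen's inequality* (Esseen, 1966). For a random vector $S\in\mathbb R^q$ and $r>0$,
$$\sup_y\mathbb P(\|S-y\|_\infty\le r)\le C(q)\,r^q\int_{\|\omega\|_\infty\le1/(qr)}|\mathbb Ee^{i\omega^\top S}|\,d\omega.$$

## Appendix A. Proof of Theorem 3.1

### A.1. Representing the error with a Gaussian process

Let $U_1,U_2,\dots$ be i.i.d. uniform on $[0,1]$, with empirical distribution function $\mathbb F_t$, and put $\beta_t=\sqrt t(\mathbb F_t-\mathrm{id})$. The forest can be realized as
$$Q_i(x)=1\Big\{U_i\in[0,\tfrac{x_2}2]\cup(\tfrac12+\tfrac{x_1}8,\tfrac34+\tfrac{x_1}8]\Big\}.$$
Indeed, $U_i\le\frac12$ gives a cut on the second coordinate. The four remaining intervals of length $\frac18$ give the four labelings of a cut on the first.

Let $S_t(x)=\sum_{i\le t}(2Q_i(x)-1)$, whose sign determines $V_t(x)$. Then
$$H_t(x):=S_t(x)/\sqrt t=\sqrt t\,m(x)+\mathcal A\beta_t(x),$$
where $\mathcal Ah(x)=2[h(\frac{x_2}2)+h(\frac34+\frac{x_1}8)-h(\frac12+\frac{x_1}8)]$. Note that $\|\mathcal Ah\|_\infty\le6\|h\|_\infty$.

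**The limiting noise.** For a Brownian bridge $\mathbb B$, put $G(a)=\mathcal A\mathbb B(2a,\frac12)$ for $0\le a\le\frac1{15}$. This centered Gaussian process has covariance $1-|a-a'|$. On any subinterval $[a_0,a_0+T]$, we can write
$$G(a_0+a)=\zeta+W(a)-\tfrac12W(T),\qquad0\le a\le T.\tag{A.1}$$
Here $W(a)=G(a_0+a)-G(a_0)$ is a Brownian motion with variance $2a$, and $\zeta=\frac12(G(a_0)+G(a_0+T))$ has law $N(0,1-T/2)$. They are independent, because $\operatorname{cov}(\zeta,G(a_0+a))$ does not depend on $a$. In particular, the law of $G$ has full support in $C[0,\frac1{15}]$.

For $g\in C[0,\frac1{15}]$ and $\lambda>0$, define
$$\operatorname{gap}_\lambda(g)=\inf_{u\ne0}|u+g(\alpha(u/\lambda))|,$$
$$\Psi_\lambda(g)=\int_{\mathbb R}\Big(1\{u+g(\alpha(u/\lambda))>0\}-1\{u>0\}\Big)du.$$
The following properties are immediate from the definitions.

1. Both functionals are unchanged when $\lambda$ is doubled. Also, $\operatorname{gap}_\lambda(g)=\lambda\operatorname{gap}_1(g/\lambda)$ and $\Psi_\lambda(g)=\lambda\Psi_1(g/\lambda)$.
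2. The functional $\operatorname{gap}_\lambda$ is 1-Lipschitz, and $\operatorname{gap}_\lambda(g)\le\|g\|_\infty$.
3. The functional $\Psi_\lambda$ is constant on the open ball with center $g$ and radius $\operatorname{gap}_\lambda(g)$.
4. We have $\min g\le\Psi_\lambda(g)\le\max g$.

**Proposition A.1.** *There is an absolute constant $C$ such that $\mathbb P(\operatorname{gap}_\lambda(G)<16^{-n})\le C/n$ for all $\lambda>0$ and all integers $n\ge1$. In particular, for each $\lambda$, we have $\operatorname{gap}_\lambda(G)>0$ almost surely.*

**Coupling.** Take $\mathbb B$ from the KMT coupling. It depends on $t$, but its law does not. Let $\lambda_t\in[1,2)$ be such that $\sqrt t/\lambda_t$ is a power of 2, and put $\delta_t=t^{-\gamma/5}$. For $x\in\mathcal K$, write $u=\sqrt t\,m(x)$, so that $\alpha(m(x))=\alpha(u/\lambda_t)$.

Let $\mathcal E_t$ be the event that $\|\mathcal A\beta_t\|_\infty\le\log t$, $\|G\|_\infty\le\log t$, and
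$$|H_t(x)-u-G(\alpha(u/\lambda_t))|\le\delta_t\quad\text{for all $x\in\mathcal K$ with }|u|\le2\log t.$$
For large $t$, each such $x$ is within $h=(2\log t/\sqrt t)^\gamma$ of $(2\alpha(m(x)),\frac12)$ in both coordinates. The probability that $\mathbb B$ oscillates by more than $z$ on some interval of length $h$ is at most $Ch^{-1}e^{-cz^2/h}$. Taking $z=\delta_t/12$, and using the KMT and DKW bounds and the Gaussian tail of $\|\mathbb B\|_\infty$, we obtain $\mathbb P(\mathcal E_t^c)\le C/t$.

On $\mathcal E_t$, if $|u|>2\log t$, then both $H_t(x)$ and $u+G(\alpha(u/\lambda_t))$ have the sign of $u$, and have magnitude at least $|u|/2$. Together with property 2, this gives
$$D_t:=\inf_{x\in\mathcal K}|H_t(x)|\ge\operatorname{gap}_{\lambda_t}(G)-\delta_t\quad\text{on }\mathcal E_t.\tag{A.2}$$
If $t^{-1/4}\le\delta\le1$, then $\delta+\delta_t\le2\delta^{4\gamma/5}$. Hence Proposition A.1 yields
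$$\mathbb P(D_t\le\delta)\le C/\log(e/\delta),\qquad t^{-1/4}\le\delta\le1.\tag{A.3}$$

Next, consider the event $\mathcal E_t\cap\{\operatorname{gap}_{\lambda_t}(G)>\delta_t\}$, whose probability tends to one. On it, $H_t(x)$ is non-zero and has the sign of $u+G(\alpha(u/\lambda_t))$, for every $x\in\mathcal K$. Let $w(z)=\frac12(\pi_0f_0-\pi_1f_1)(\frac{1+z}2)$, which is Lipschitz on $[-1,1]$ and has $w(0)=w$. On this event,
$$\begin{aligned}N_t&=\int\Big(1\{u+G(\alpha(u/\lambda_t))>0\}-1\{u>0\}\Big)w(u/\sqrt t)\,du\\&=w\Psi_{\lambda_t}(G)+O(\log^2t/\sqrt t),\end{aligned}\tag{A.4}$$
since the integrand vanishes for $|u|>\log t$.

### A.2. Limit laws

Every subsequence has a further subsequence along which $\lambda_t\to\lambda\in[1,2]$. For a fixed copy of $G$, properties 1 and 3 and Proposition A.1 give $\Psi_{\lambda_t}(G)\to\Psi_\lambda(G)$ almost surely. Put $x^\circ=(0,\frac12)$. By (A.4) and the coupling,
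$$(N_t,H_t(x^\circ))\xrightarrow{\ d\ }(w\Psi_\lambda(G),G(0))\tag{A.5}$$
along this subsequence.

The set $\{\operatorname{gap}_\lambda>0\}$ has full probability. Since $C[0,\frac1{15}]$ is separable, this set is covered by countably many balls on which $\Psi_\lambda$ is constant. Therefore $\Psi_\lambda(G)$ is purely atomic. Its support is $\mathbb R$, by property 4 and the full support of $G$, and so its atoms are dense.

Tightness and the upper bound on $\sigma_t$ follow from Theorem 3.2(c). For the lower bound, Gaussian regression gives $\mathbb E[G(0)1\{u+G(a)>0\}]=(1-a)\phi(u)$. Consequently,
$$\mathbb E[\Psi_\lambda(G)G(0)]=\int(1-\alpha(u/\lambda))\phi(u)\,du\ge\tfrac{14}{15}.$$
Both variables on the left of (A.5) are bounded in $L^4$, so their product is uniformly integrable. Since the initial subsequence was arbitrary and $\mathbb ES_t(x^\circ)=0$, there is $t_0$ such that
$$\big|\mathbb E[\mathrm{Err}_t\,S_t(x^\circ)]\big|=\big|\mathbb E[N_tH_t(x^\circ)]\big|\ge|w|/2,\qquad t\ge t_0.\tag{A.6}$$
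As $\operatorname{var}S_t(x^\circ)=t$, the Cauchy–Schwarz inequality gives $\sqrt t\,\sigma_t\ge|w|/2$. This proves part (a).

### A.3. The bootstrap

Let $\mathbb F_t^*$ be the empirical distribution function of the resampled $U_i$, and put $R^*=6\sqrt t\|\mathbb F_t^*-\mathbb F_t\|_\infty$. The DKW inequality gives $\mathbb P^*(R^*\ge z)\le2e^{-z^2/18}$.

If $x\in\mathcal K$ and $V_t^*(x)\ne V_t(x)$, then $D_t\le|H_t(x)|\le R^*$. On $\mathcal E_t$, this also forces $|u|\le2R^*+\|G\|_\infty+1$. Since $m(X)$ has a bounded density,
$$|N_t^*|\le C(R^*+\|G\|_\infty+1)\,1\{R^*\ge D_t\}\quad\text{on }\mathcal E_t.\tag{A.7}$$

*Proof of (3.2).* By Proposition A.1 and full support, there are $g_0$ and $\eta\in(0,\frac12)$ with $\|g_0-2\|_\infty<\frac12$ and $\operatorname{gap}_1(g_0)\ge2\eta$. Fix an integer $j$ with $2^j\eta\ge2$, and consider the event
$$\mathcal E_t\cap\big\{\|G/(2^j\lambda_t)-g_0\|_\infty<\eta\big\}.$$
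Its probability is bounded away from zero for large $t$, because $\lambda\mapsto\mathbb P(\|G/(2^j\lambda)-g_0\|_\infty<\eta)$ is positive and lower semicontinuous on $[1,2]$.

On this event, $2^j\le G\le6\cdot2^j$, and properties 1 and 2 give $\operatorname{gap}_{\lambda_t}(G)\ge2^j\eta$. Thus $D_t\ge2^{j-1}\eta$ by (A.2). Using (A.7) with the Cauchy–Schwarz inequality, and (A.4) with property 4, we obtain for large $t$
$$\mathbb P^*(V_t^*\ne V_t\text{ somewhere on }\mathcal K)\le2e^{-c4^j\eta^2},\qquad t\hat\sigma_t^2\le C4^je^{-c4^j\eta^2},\qquad|N_t|\ge2^j|w|-1.$$
The constants do not depend on $j$. In view of part (a), a sufficiently large $j$ gives (3.2).

*Proof of (3.1).* It suffices to work along a subsequence with $\lambda_t\to\lambda$. We compare the means of the two laws. Define
$$\bar\Psi_\lambda(g)=\int\Big(\Phi\big(u+g(\alpha(u/\lambda))\big)-1\{u>0\}\Big)du,$$
which is continuous in $\lambda$, as the substitution $u=\lambda u'$ shows.

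Under $\mathbb P^*$, the resampled sum $S_t^*(x)$ consists of $t$ i.i.d. signs with mean $H_t(x)/\sqrt t$. On $\mathcal E_t$, both $\mathbb P^*(S_t^*(x)>0)$ and $\mathbb P^*(S_t^*(x)\ge0)$ satisfy the following estimates, uniformly over $x\in\mathcal K$.

- If $|u|\le2\log t$, they equal $\Phi(u+G(\alpha(u/\lambda_t)))+O(\delta_t)$, by the Berry–Esseen theorem.
- If $|u|>2\log t$, they are within $e^{-(\log t)^2/2}$ of $1\{u>0\}$, by Hoeffding's inequality.

Integrating as in (A.4) gives $\sqrt t\,\mathbb E^*[\mathrm{Err}_t^*-\mathrm{err}_\infty]=w\bar\Psi_{\lambda_t}(G)+o_{\mathbb P}(1)$. Subtracting (A.4), we find
$$\mathbb E^*N_t^*\xrightarrow{\ d\ }w\big(\bar\Psi_\lambda(G)-\Psi_\lambda(G)\big).\tag{A.8}$$
In the decomposition (A.1) on $[0,\frac1{15}]$, the variable $\bar\Psi_\lambda(G)$ is strictly increasing in $\zeta$, so it has no atoms. Since $\Psi_\lambda(G)$ lies in a fixed countable set almost surely, the limit in (A.8) is almost surely non-zero. By contrast, uniform integrability gives
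$$\mathbb EN_t\to w\int(\Phi(u)-1\{u>0\})\,du=0.$$

Finally, suppose two laws have second moments at most $K$ and bounded Lipschitz distance at most $\kappa\le1$. Truncating the identity function at $\pm\kappa^{-1/2}$ shows that their means differ by at most $C(1+K)\sqrt\kappa$. Here $\mathbb EN_t^2=O(1)$, and $\mathbb E^*(N_t^*)^2=O_{\mathbb P}(1)$ by (A.7). Hence $\mathbb E^*N_t^*$, multiplied by the indicator of the event in (3.1), tends to zero in probability. As the limit in (A.8) has no atom at zero, the probability of that event tends to zero. This proves part (b).

### A.4. Plateaus and increments

Put $\delta=(d/t)^{1/4}$, and define
$$\mathcal B=\Big\{6\sqrt t\max_{t\le s\le t+d}\|\mathbb F_s-\mathbb F_t\|_\infty\ge\delta\Big\}.$$
Let $M_j=\sum_{i=t+1}^{t+j}(1\{U_i\le\cdot\}-\mathrm{id})$. Then $\|M_j\|_\infty$ is a submartingale, and
$$\mathbb F_s-\mathbb F_t=s^{-1}M_{s-t}-\tfrac{s-t}{s}(\mathbb F_t-\mathrm{id}).$$
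By the Doob and DKW inequalities, the maximum in $\mathcal B$ has $L^4$ norm at most $C\sqrt d/t$. Thus $\mathbb P(\mathcal B)\le Cd/t$.

Outside $\mathcal B\cup\{D_t\le\delta\}$, the sign of $S_s(x)/s$ is constant over $t\le s\le t+d$, for every $x\in\mathcal K$. Since $\mathbb P(D_t\le\delta)\le C/L$ by (A.3), part (c) follows.

For part (d), let $T=S_{t+d}(x^\circ)-S_t(x^\circ)$. This is a sum of $d$ fair signs, independent of the first $t$ trees. Exchangeability and (A.6) give
$$\big|\mathbb E[(\mathrm{Err}_{t+d}-\mathrm{Err}_t)T]\big|=\frac d{t+d}\big|\mathbb E[\mathrm{Err}_{t+d}S_{t+d}(x^\circ)]\big|\ge\frac{|w|d}{4t}.$$
The increment $\mathrm{Err}_{t+d}-\mathrm{Err}_t$ vanishes outside $\mathcal B\cup\{D_t\le\delta\}$. For $q>1$, let $p$ be the conjugate exponent. Since $T$ and $D_t$ are independent,
$$\|T1_{\mathcal B\cup\{D_t\le\delta\}}\|_p\le\|T\|_p\,\mathbb P(D_t\le\delta)^{1/p}+\|T\|_{2p}\,\mathbb P(\mathcal B)^{1/(2p)}\le C\sqrt d\,L^{-1/p}.$$
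Hölder's inequality now gives part (d) for $q>1$. For $q=1$, use $\|\cdot\|_1\ge\|\cdot\|_2^3/\|\cdot\|_4^2$, together with the lower bound for $q=2$ and Theorem 3.2(a) for $q=4$. ∎

### A.5. Proof of Corollary 4.1

By exchangeability, $\mathbb E\hat v_{t,d}=(t/d)\|\mathrm{Err}_{t+d}-\mathrm{Err}_t\|_2^2$. Both statements about the mean therefore follow from the two theorems.

For the last statement, keep $\delta$ and $\mathcal B$ as above. The event $\mathcal G=\{D_{t+d}>2\delta\}$ is symmetric in the $t+d$ trees, and (A.3) gives $\mathbb P(\mathcal G)\to1$ when $d=o(t)$. On $\mathcal G\setminus\mathcal B$ we have $V_t=V_{t+d}$ on $\mathcal K$, because $\sqrt{t+d}\le2\sqrt t$. Hence
$$\mathbb E[t\hat v_{t,d}1_{\mathcal G}]\le\frac{t^2}d\|\mathrm{Err}_{t+d}-\mathrm{Err}_t\|_4^2\,\mathbb P(\mathcal B)^{1/2}\le CL^{3/2}\sqrt{d/t}\to0.$$
Since $t\sigma_{t+d}^2$ is bounded below, the proof is complete. ∎

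## Appendix B. A Kakeya-type estimate

We first treat one scale of the margin. Let $\Omega=(\{0,1\}^2)^{\mathbb N}$, with elements $\omega=(\epsilon_s,\eta_s)_{s\ge1}$ and uniform product measure $\mu$. Fix $\Lambda\ge1$ and $0\le\ell\le\Lambda$. For a Brownian motion $W$ with $\operatorname{var}W(a)=2a$, define
$$a(\omega)=\sum_s\epsilon_s16^{-s},\qquad b(\omega)=\sum_s(\ell\epsilon_s+2\Lambda\eta_s)4^{-s},\qquad\Xi(\omega)=b(\omega)+W(a(\omega)).$$

**Lemma B.1.** *For $n\ge1$, let $R_n$ be the closed $4^{-n}$-neighborhood of $\Xi(\Omega)$. Its Lebesgue measure satisfies $\mathbb E|R_n|\le Ce^{10\Lambda^2}/n$, where $C$ is absolute.*

*Proof.* Let $\Omega_0$ be the compact set of sequences with at least $n/2$ zeros among $\epsilon_1,\dots,\epsilon_n$. For $v\in\mathbb R$, put
$$\tau_v=\inf\{a(\omega):\omega\in\Omega_0,\ |\Xi(\omega)-v|\le4^{-n}\},\qquad h_v=\mu\{\omega\in\Omega:|\Xi(\omega)-v|\le4^{-n}\}.$$
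Then $\int h_v\,dv=2\cdot4^{-n}$. Also, $\tau_v$ is a stopping time, since it is the time at which the graph of $W$ first meets a compact set. On $\{\tau_v<\infty\}$, let $\omega^*$ be the lexicographically first sequence attaining the infimum. It is a Borel function of $(\tau_v,W(\tau_v))$.

For each $s\le n$ with $\epsilon_s^*=0$, consider the sequences that agree with $\omega^*$ in their first $s-1$ pairs and have $\epsilon_s=1$. These sets are disjoint, and the $s$th has measure $2\cdot4^{-s}$. Each of its elements satisfies
$$\tfrac{14}{15}16^{-s}\le a(\omega)-\tau_v\le\tfrac{16}{15}16^{-s},\qquad|b(\omega)-b(\omega^*)|\le4\Lambda4^{-s}.$$
By the strong Markov property, $\Xi(\omega)$ is normal given the past at time $\tau_v$. Its variance lies between $\frac{28}{15}16^{-s}$ and $\frac{32}{15}16^{-s}$, and its mean is within $6\Lambda4^{-s}$ of every point of $[v-4^{-n},v+4^{-n}]$. Its conditional density on that interval is therefore at least $c4^se^{-10\Lambda^2}$.

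So each of these sets contributes at least $c4^{-n}e^{-10\Lambda^2}$ to the conditional expectation of $h_v$. There are at least $n/2$ of them, which gives
$$\mathbb Eh_v\ge cn4^{-n}e^{-10\Lambda^2}\,\mathbb P(\tau_v<\infty).$$
Integrating over $v$ proves the bound for the neighborhood of $\Xi(\Omega_0)$.

Every other sequence is obtained from some $\omega\in\Omega_0$ by flipping all digits. The value of $\Xi$ at the flipped sequence is
$$\tfrac{\ell+2\Lambda}3+W(\tfrac1{15})-\big[b(\omega)+\widetilde W(a(\omega))\big],\qquad\widetilde W(a)=W(\tfrac1{15})-W(\tfrac1{15}-a).$$
The process $\widetilde W$ has the law of $W$ on $[0,\frac1{15}]$, and Lebesgue measure is invariant under translation and reflection. Hence the same bound holds for the flipped sequences. ∎

*Proof of Proposition A.1.* Call $u$ a *hit* if $|u+G(\alpha(u/\lambda))|<16^{-n}$. Since $\alpha$ is even and $-G$ has the law of $G$, it suffices to bound the probability of a hit with $u>0$.

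Partition $(0,\infty)$ into the intervals $[h\ell,(h+1)\ell)$, where $h\in\{8,\dots,15\}$ and $\ell=\lambda2^j$ with $j\in\mathbb Z$. In such an interval, the base-4 expansion gives
$$u=h\ell+\ell\sum_{s\ge1}(\epsilon_s+2\eta_s)4^{-s},\qquad\alpha(u/\lambda)=\sum_{s\ge1}\epsilon_s16^{-s}.$$
Fixing $\epsilon_1,\dots,\epsilon_n$ confines $\alpha(u/\lambda)$ to one of $2^n$ intervals $J=[a_J,a_J+16^{-n}/15]$. By (A.1) and Brownian scaling,
$$G(a_J+16^{-n}a)=\zeta_J+4^{-n}\big(W_J(a)-\tfrac12W_J(\tfrac1{15})\big),\qquad0\le a\le\tfrac1{15}.$$
Here $W_J$ has the law of $W$, and $\zeta_J$ is independent of $W_J$, with density at most $Ce^{-v^2/2}$ at $v$. Let $O_J$ be the oscillation of $G$ on $J$. It is a function of $W_J$, and $\mathbb EO_J\le C4^{-n}$. In particular, $\mathbb P(\max_JO_J>1)\le C2^{-n}$.

*Intervals with $\ell<4^{-n}$.* A hit in any of these intervals implies $|\zeta_J|\le17\cdot4^{-n}+O_J$ for some $J$. By independence, this has probability at most $2^n\cdot C4^{-n}=C2^{-n}$.

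*Intervals with $\ell\ge4^{-n}$.* Fix one such interval. Let $i\ge0$ be the least integer with $\Lambda:=4^i\ell\ge1$, and note that $i\le n$. Divide the interval into $2^{2n-i}$ pieces by fixing $\epsilon_1,\dots,\epsilon_n$ and $\eta_1,\dots,\eta_{n-i}$. On each piece,
$$u=u_0+4^{-n}b(\omega),\qquad\alpha(u/\lambda)=a_J+16^{-n}a(\omega),\qquad\omega=(\epsilon_{n+s},\eta_{n-i+s})_{s\ge1},$$
where $u_0$ and $J$ are fixed.

A hit in the piece therefore requires $-\zeta_J$ to lie in a translate of $4^{-n}R_n$, where both $R_n$ and the translation are determined by $W_J$. If $O_J\le1$, it also requires $|\zeta_J|\ge8\ell-2$. Condition on $W_J$, apply Lemma B.1, and sum over the pieces. The probability that the interval contains a hit while $\max_JO_J\le1$ is at most
$$\frac Cn\,2^{-i}\exp\Big(10\Lambda^2-\tfrac12(8\ell-2)_+^2\Big).$$

If $\ell\ge1$, then $\Lambda=\ell$, and this is at most $Ce^{-8\ell^2}/n$. If $\ell<1$, then $\Lambda<4$ and $2^{-i}\le\sqrt\ell$, so it is at most $C\sqrt\ell/n$. The sum of these bounds over $h$ and $j$ is at most $C/n$, uniformly in $\lambda$. ∎

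## Appendix C. Proof of Theorem 3.2

The plurality vote, including the tie symbol, is determined by the signs of the pairwise differences in vote counts, where $\operatorname{sgn}0=0$. So it is enough to consider one pair of labels $l\ne l'$ at a time. Extending the earlier notation, put
$$Z_i(x)=1\{Q_i(x)=l\}-1\{Q_i(x)=l'\},\qquad S_t=\sum_{i\le t}Z_i,\qquad m=\vartheta_l-\vartheta_{l'},\qquad\rho=\vartheta_l+\vartheta_{l'}.$$
The variable $m(X)$ is a non-constant affine function of $\vartheta(X)$, and so it has a density bounded by $CM$. Likewise, if $k\ge3$, the pair $(m(X),\rho(X))$ has a joint density bounded by $CM$. If $k=2$, then $\rho=1$.

### C.1. Moments of the increments

Here the constants depend only on $k$ and $q$. We may assume $t\ge2$, since $\mathrm{Dis}_{1,1}\le1\le M$. We may also assume that $q$ is an integer. The other cases follow by interpolation, because the exponent of $L$ is affine in $1/q$.

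**Large margins.** For $s\ge t$, Hoeffding's inequality gives $\mathbb P(\operatorname{sgn}S_s(x)\ne\operatorname{sgn}m(x))\le e^{-tm(x)^2/2}$. By Minkowski's inequality, for $z\ge0$,
$$\big\|\nu\{|m|>z,\ \operatorname{sgn}S_s\ne\operatorname{sgn}m\}\big\|_q\le CMt^{-1/2}e^{-tz^2/(2q)}.\tag{C.1}$$
For $z=1/(2\sqrt d)$, the right side is at most $CM\sqrt d/t$. Applying this with $s=t$ and $s=t+d$ handles all points outside
$$\mathcal X_0=\{x:|m(x)|\le1/(2\sqrt d)\}.$$

**Small margins.** For $x\in\mathcal X_0$, the variable $T(x)=S_{t+d}(x)-S_t(x)$ has mean at most $\sqrt d/2$ in magnitude, and the process $T$ is independent of $S_t$. A change of sign at $x$ requires $|S_t(x)|\le|T(x)|$.

Fix $x_1,\dots,x_q\in\mathcal X_0$. Decomposing according to the size of $\max_i|T(x_i)|$, and using Hoeffding's inequality, we get
$$\mathbb P(\text{the sign changes at every }x_i)\le C\sum_{j\ge1}e^{-cj^2}\,\mathbb P\Big(\max_{i\le q}|S_t(x_i)|\le j\sqrt d\Big).$$
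Integrate over $\mathcal X_0^q$, and apply Lemmas D.1 and D.2 with $r=j\sqrt d$. This gives
$$\mathbb E\Big[\nu\{x\in\mathcal X_0:\operatorname{sgn}S_t(x)\ne\operatorname{sgn}S_{t+d}(x)\}^q\Big]\le C\sum_{j\ge1}e^{-cj^2}(j\sqrt d)^q(M/t)^qL^{q-1}.$$
Taking $q$th roots and summing over pairs of labels proves part (a).

### C.2. The probability of a change

Let $k=2$ and $|m(x)|\le1/(2\sqrt t)$. By Stirling's formula, each integer in $[0,\sqrt t]$ with the parity of $t$ is taken by $S_t(x)$ with probability at least $c/\sqrt t$. There are at least $\sqrt d/4$ such integers in $[0,\sqrt d]$. Hence $\mathbb P(0\le S_t(x)\le\sqrt d)\ge c\sqrt{d/t}$.

We also have $\mathbb P(T(x)\le-\sqrt d)\ge c$. This follows from the Berry–Esseen theorem for large $d$, and from $\mathbb P(T(x)=-d)\ge4^{-d}$ for bounded $d$. The two events are independent, and together they change the sign at $x$.

The points under consideration have $\nu$-measure at least $c/\sqrt t$, and so $\mathbb E\,\mathrm{Dis}_{t,d}\ge c\sqrt d/t$. By the Cauchy–Schwarz inequality and part (a),
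$$\mathbb P(\mathrm{Dis}_{t,d}>0)\ge\frac{(\mathbb E\,\mathrm{Dis}_{t,d})^2}{\mathbb E\,\mathrm{Dis}_{t,d}^2}\ge\frac cL.$$
This proves part (b).

### C.3. The support of a limit law

Taking $z=0$ and $s=t$ in (C.1), and summing over pairs of labels, shows that $\|N_t\|_q\le CM$.

Suppose a subsequential limit has disconnected support. Then there are $a<b$ such that it gives mass zero to $[a,b]$, and positive masses $p_-,p_+$ to the two sides. Fix an integer $n\ge2$. For $0\le j\le n$, let $N_t^{(j)}$ be the standardized error of the $t$ classifiers with indices $\lfloor jt/n\rfloor+1,\dots,\lfloor jt/n\rfloor+t$. Each has the law of $N_t$, and the first and last are independent.

Comparing two consecutive ensembles with their union, part (a) gives, for large $t$,
$$\mathbb E|N_t^{(j)}-N_t^{(j-1)}|^4\le CM^4n^{-2}\log^3(en).$$
Along the subsequence, the probability that $N_t^{(0)}<a$ and $N_t^{(n)}>b$ tends to $p_-p_+$. The probability that some $N_t^{(j)}$ lies in $[a,b]$ tends to zero. Hence some step exceeds $b-a$ with probability at least $p_-p_+-o(1)$, and Markov's inequality yields
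$$p_-p_+\le\frac{CM^4\log^3(en)}{n(b-a)^4}.$$
Letting $n\to\infty$ gives a contradiction. This proves part (c). ∎

## Appendix D. Technical lemmas

We keep the notation of Appendix C. Given $r\ge1$ and points $x_1,\dots,x_q$, let $\mathbf S=(S_t(x_1),\dots,S_t(x_q))^\top$, and define
$$\Gamma_q=r^2I+\operatorname{cov}(\mathbf S),\qquad\mathbf u_q=\mathbb E\mathbf S,\qquad\chi_q=|\Gamma_q^{-1/2}\mathbf u_q|,$$
where $|\cdot|$ is the Euclidean norm.

**Lemma D.1.** *If $t\ge2$, then*
$$\mathbb P(\|\mathbf S\|_\infty\le r)\le Cr^q(\det\Gamma_q)^{-1/2}e^{-c\chi_q},$$
*where $c,C$ depend only on $q$.*

*Proof.* Write $\mathbf S=\mathbf S'+\mathbf S''$, where the two parts are independent and each has at least $t/3$ summands. We use one part for a deviation bound, and the other for an anti-concentration bound.

Let $\Sigma$ and $\varphi$ be the covariance matrix and characteristic function of one summand, and let $\|\omega\|_\infty\le1/(qr)$. The inner product of $\omega$ with the difference of two summands lies in $[-2,2]$, where $\cos z\le1-z^2/3$. Therefore $|\varphi(\omega)|^2\le1-\frac23\omega^\top\Sigma\omega$. Since $r^2|\omega|^2\le1$,
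$$|\mathbb Ee^{i\omega^\top\mathbf S'}|\le e^{-t\omega^\top\Sigma\omega/9}\le Ce^{-\omega^\top\Gamma_q\omega/9}.$$
Esseen's inequality now gives
$$\sup_y\mathbb P(\|\mathbf S'-y\|_\infty\le r)\le Cr^q(\det\Gamma_q)^{-1/2}.\tag{D.1}$$

Next, each coordinate of $\Gamma_q^{-1/2}(\mathbf S'-\mathbb E\mathbf S')$ is a sum of independent centered variables bounded by $2\sqrt q$, with total variance at most 1. Bernstein's inequality gives
$$\mathbb P\big(|\Gamma_q^{-1/2}(\mathbf S'-\mathbb E\mathbf S')|\ge z\big)\le Ce^{-cz}.\tag{D.2}$$
Both bounds also hold for $\mathbf S''$.

If $\|\mathbf S\|_\infty\le r$, then $|\Gamma_q^{-1/2}\mathbf S|\le\sqrt q$. So the event in (D.2), with $z=(\chi_q-\sqrt q)/2$, occurs for at least one of the two parts. In each of the two cases, condition on that part and apply (D.1) to the other. ∎

**Lemma D.2.** *For every $c>0$, every integer $q\ge1$, and every $r\ge\sqrt d$,*
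$$I_q(c):=\int_{\mathcal X_0^q}(\det\Gamma_q)^{-1/2}e^{-c\chi_q}\,d\nu^{\otimes q}\le C(k,q,c)\,(M/t)^qL^{q-1}.$$

*Proof.* For $q=1$, we have $\Gamma_1=r^2+t(\rho-m^2)$. On $\mathcal X_0$, we have $m^2\le|m|/2\le\rho/2$. The integrand is therefore at most
$$\sqrt2\,(r^2+t\rho)^{-1/2}\exp\big(-ct|m|/\sqrt{r^2+t\rho}\big).$$
For fixed $\rho\in[0,1]$, its integral in $m$ is $C/t$. The density bounds in Appendix C give $I_1(c)\le CM/t$.

Now let $q\ge2$, and fix $x_1,\dots,x_{q-1}$. Write $\mathbf Z=(Z_1(x_1),\dots,Z_1(x_{q-1}))^\top$ and $Z=Z_1(x_q)$. For a bounded random variable $H$, define
$$\Pi(H)=t\operatorname{cov}\big(H,\ \mathbf Z^\top\Gamma_{q-1}^{-1}\mathbf u_{q-1}\big).$$
Since $t\operatorname{cov}(\mathbf Z)\preceq\Gamma_{q-1}$, the Cauchy–Schwarz inequality gives
$$|\Pi(H)|\le\sqrt{t\operatorname{var}H}\;\chi_{q-1}.\tag{D.3}$$
The Schur complement formulas state that
$$\det\Gamma_q=s^2\det\Gamma_{q-1},\qquad\chi_q^2=\chi_{q-1}^2+\frac{(tm(x_q)-\Pi(Z))^2}{s^2},\tag{D.4}$$
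where
$$s^2=\min_{\beta\in\mathbb R^{q-1}}\Big\{r^2+r^2|\beta|^2+t\operatorname{var}(Z-\beta^\top\mathbf Z)\Big\}.$$

The center $\Pi(Z)$ depends on $x_q$ in an uncontrolled way. We remove this dependence by using the discreteness of the votes. By the formula for $s^2$, there is an affine function $A$ of $\mathbf Z$ with $t\,\mathbb E(Z-A)^2\le s^2$. Let $b(\mathbf Z)$ be a nearest point to $A$ in $\{-1,0,1\}$. Since $Z$ also lies in this set, $|Z-b(\mathbf Z)|\le2|Z-A|$. Hence (D.3) gives
$$|\Pi(Z)-\Pi(b(\mathbf Z))|\le2s\chi_{q-1}.$$
Combining this with (D.4) and $s\ge r$, we find
$$r+|tm(x_q)-\Pi(b(\mathbf Z))|\le s(1+3\chi_q).$$
Since $\chi_q\ge\chi_{q-1}$, it follows that
$$\frac{e^{-c\chi_q}}s\le Ce^{-c\chi_{q-1}/2}\sum_b\frac1{r+|tm(x_q)-\Pi(b(\mathbf Z))|},$$
where the sum is over all functions $b:\{-1,0,1\}^{q-1}\to\{-1,0,1\}$. The number of terms depends only on $q$, and the centers $\Pi(b(\mathbf Z))$ in this sum do not depend on $x_q$.

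On $\mathcal X_0$, the variable $tm(x_q)$ ranges over an interval of length $t/\sqrt d$, with density at most $CM/t$. The integral of each term over $x_q$ is thus at most
$$\frac{CM}t\log\Big(1+\frac t{2r\sqrt d}\Big)\le\frac{CML}t.$$
Therefore $I_q(c)\le(CML/t)\,I_{q-1}(c/2)$, and induction completes the proof. ∎
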